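# The Price of Unknown Noise Levels in Learning from Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly convex learning from several datasets, each accessed through an unbiased gradient oracle with its own noise level. This is the model of Song, Chaudhuri and Sarwate, who tune SGD to known levels and leave open how to proceed without them. With known levels, the optimal squared error is of order $1/S$, where the effective sample size $S$ counts each sample in proportion to its inverse squared level.

We determine the optimal error, up to universal constants, when the learner knows only how the datasets rank from cleanest to noisiest. With $T$ samples in total, it is $\min\{1,T/S^2\}$. In particular, $\sqrt T$ effective samples may be too few to learn anything. If the levels bound $p$-th moments, the worst-case loss is a factor of order $T^{p/(3p-2)}$, which is $T^{1/3}$ even for bounded gradients. The lower bounds use two datasets in one dimension. A one-pass SGD method matches them for any number of datasets in any dimension. For a fixed number of datasets, we also characterize the guarantees attainable under arbitrary prior knowledge of the levels.

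## 1 Introduction

Training sets are often assembled from sources of unequal quality. Song, Chaudhuri and Sarwate (2014) represent each source by a noisy gradient oracle and choose the learning rate of stochastic gradient descent (SGD) according to the noise. If dataset $j$ has $n_j$ samples and noise level $\Gamma_j$, the relevant quantity is the *effective sample size*
$$S=\sum_j n_j/\Gamma_j^2 .$$
For two datasets, the leading term of their error bound is of order $1/S$, and a standard argument shows that this order is optimal.

The room for improvement therefore lies in the assumption that the levels are known. Song et al. note that their rule for ordering the data needs only the identity of the noisier dataset. They propose estimating the levels during learning as a direction for further work.

A ranking is a realistic form of knowledge, since we may know that experts are more reliable than a crowd without knowing by how much. It is also natural to expect a ranking to suffice, because SGD on a single dataset needs no knowledge of its level at all. We show that it does not suffice, and we determine how much is lost.

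**Main results.** Let $T$ be the total number of samples. We let the levels bound any moment $p\in[2,\infty]$ of the gradient norm; $p=2$ is the original model. We answer four questions.

*Is it enough to know which dataset is cleaner?* No. Even when told the ranking and promised that $S\ge s$, every algorithm has worst-case squared error at least of order
$$\phi(s)=\min\Big\{1,\ \frac1s+\frac{T}{s^{3-2/p}}\Big\},\qquad 1\le s\le T/4. \tag{1}$$
For $p=2$, data that is worth a fraction $S/T$ of its size with known levels can be worth only the square of that fraction.

*Can this bound be attained?* Yes. We process the data clean first, set the learning rate from the observed gradient norms, and stop when the data appears sufficient. The table lists three cases. The last column is the optimal worst-case ratio of the error to $1/S$.

| Moment | Optimal error (capped at 1) | A ranking suffices when | Price of unknown levels |
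|---|---|---|---|
| $p=2$ | $T/s^2$ | $s\gtrsim T$ | $T^{1/2}$ |
| $p=4$ | $1/s+T/s^{5/2}$ | $s\gtrsim T^{2/3}$ | $T^{2/5}$ |
| $p=\infty$ | $1/s+T/s^3$ | $s\gtrsim T^{1/2}$ | $T^{1/3}$ |

*What if nothing is promised about $S$?* For each $p$, one algorithm has error $O(\psi(S))$ on all ranked instances, where
$$\psi(s)=\min\Big\{1,\ \frac{\log(eT/s)}s+\frac{T}{s^{3-2/p}}\Big\}. \tag{2}$$
No algorithm that keeps the usual $O(1/T)$ error on uniformly clean data can improve on this rate. For $p=2$, the functions $\phi$ and $\psi$ have the same order.

*What other knowledge would help?* For a fixed number of datasets, we give a necessary and sufficient condition, up to constants, for a guarantee to be attainable. It shows that a single unknown level is harmless at constant confidence. It also shows that two unknown, unranked levels can cost a factor of order $T$.

**Related Work.** Crammer, Kearns and Wortman (2005) process sources in order of known quality and decide when to stop. Our method has the same form, but its stopping rule uses only observed gradients. Condat and Richtárik (2026) design optimal step sizes for a known variance profile. Zhang et al. (2020) estimate a changing noise level online, assuming a known upper bound, a fourth moment and bounded variation. They match their known-level baseline up to logarithms when the levels differ by a factor of at most $T^{1/9}$. We treat ranked levels of arbitrary range and prove matching lower bounds.

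Carmon and Hinder (2024), Attia and Koren (2024), and Khaled and Jin (2024) prove polynomial prices of adaptivity for a single source. These require uncertainty in both the gradient bound and the distance to the optimum. Here the domain and the strong convexity are known, so adaptation to any one source is free, and the price comes from combining sources. Like those papers, we hide part of an expectation in a rare event, an idea that goes back to Bahadur and Savage (1956).

In multitask classification, Hanneke and Kpotufe (2022) show that adaptation is impossible in general, but that a ranking of the sources restores nearly optimal rates. Hanneke and Xu (2026) and Chakraborty and Maity (2026) give further limits on adaptation across sources. Our results show that the positive conclusion about rankings fails for gradient noise. Work on estimating a common mean under unknown variances assumes Gaussian or symmetric noise and no ranking (Pensia et al., 2019; Compton and Valiant, 2024; Han et al., 2026). To our knowledge, the rates (1) and (2) are new even for estimating a scalar mean.

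## 2 The Model

The objective $f$ is continuous and $\lambda$-strongly convex on $\mathcal W=\{w\in\mathbb R^d:\|w\|\le1/\lambda\}$, with minimizer $w^*\in\mathcal W$. The *error* of an output $\hat w$ is $\mathbb E\|\hat w-w^*\|^2$. Replacing $f(w)$ by $\lambda f(w/\lambda)$ reduces the problem to $\lambda=1$, which we assume from now on. For general $\lambda$, all errors are multiplied by $\lambda^{-2}$.

The letters $c$ and $C$ denote positive universal constants that may change between occurrences. They do not depend on $p$, $d$, $T$ or the number of datasets.

### 2.1 Oracles with Unknown Levels

There are $K$ datasets, of sizes $n_1,\dots,n_K$ summing to $T$. Oracle $\mathcal G_j$ may be called $n_j$ times. Each call uses fresh randomness, and for all $w\in\mathcal W$,
$$\mathbb E\,\mathcal G_j(w)\in\partial f(w),\qquad \big(\mathbb E\|\mathcal G_j(w)\|^p\big)^{1/p}\le\Gamma_j .$$
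For $p=\infty$ the bound holds almost surely, and we read $1/p$ as $0$. Strong convexity at two opposite boundary points forces $\Gamma_j\ge1$, so $S\le T$. It also gives
$$\langle\mathbb E\,\mathcal G_j(w),\,w-w^*\rangle\ge\|w-w^*\|^2. \tag{3}$$

An *instance* consists of the objective, the sizes, the oracles and valid levels $\Gamma=(\Gamma_1,\dots,\Gamma_K)$. It is *ranked* if $\Gamma_1\le\dots\le\Gamma_K$. An algorithm is given $p$ and the sizes, but not the levels. It may be randomized, and it may choose its query points and the order of its calls adaptively.

### 2.2 The Benchmark with Known Levels

Let $g_t$ be the reply to call $t$, made at $w_t$. Given weights $a_t\in(0,1]$, each fixed before call $t$, *weighted SGD* is the iteration
$$w_1=0,\qquad A_t=\sum_{i\le t}a_i,\qquad w_{t+1}=\Pi_{\mathcal W}\Big(w_t-\frac{a_t}{A_t}g_t\Big), \tag{4}$$
where $\Pi_{\mathcal W}$ is the Euclidean projection. The following benchmark is the inverse-variance version of standard bounds (Agarwal et al., 2009; Rakhlin et al., 2012). Appendix A.2 contains a proof.

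**Theorem 1.** *Weighted SGD with weight $\Gamma_j^{-2}$ on calls to $\mathcal G_j$ has error at most $1/S$, in any fixed order. If all $\Gamma_j\ge2$, every algorithm, even one that knows $\Gamma$, has error at least $c\min\{1,1/S\}$ on some instance with these levels.*

The leading term in the bound of Song et al. is at most $8/S$, since their optimization may select the more informative dataset alone. With known levels, only its constant can be improved.

## 3 Ranking the datasets is not enough

All our lower bounds take $d=1$ and
$$f_\theta(w)=\tfrac12w^2-\theta w,\qquad \mathcal G_j(w)=w-X,\qquad \mathbb EX=\theta\in[0,1], \tag{5}$$
where the law of $X$ depends on $j$. This is the linear-loss example with additive noise that Song et al. use to study data order. Here $w^*=\theta$, and $1+\|X\|_p$ is a valid level, where $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Since $f_\theta(w)-f_\theta(w^*)=\frac12|w-w^*|^2$, the bounds also apply to the objective value.

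**Theorem 2.** *Let $p\in[2,\infty]$ and $1\le s\le T/4$, and fix an algorithm, which may depend on $s$.*

1. *On some ranked instance with two datasets and $S\ge s$, its error is at least $c\,\phi(s)$.*
2. *Suppose that its error is at most $B/T$ whenever all levels equal $2$, where $B\ge1$. Then on some ranked instance with two datasets and $S\ge s$, its error is at least $c_B\,\psi(s)$, where $c_B>0$ depends only on $B$.*

*Proof.* **Part 1.** Theorem 1, with both levels equal to $\sqrt{T/s}\ge2$, gives the lower bound $c/s$. For the other term, put
$$n=\lceil s\rceil\le2s,\qquad \delta=\min\Big\{1,\ \frac{\sqrt{T/s}}{32\,s^{1-1/p}}\Big\}.$$
The datasets have sizes $n$ and $T-n$. Define independent variables
$$Y=\begin{cases}8n\delta&\text{with probability }1/(8n),\\0&\text{otherwise,}\end{cases}\qquad
Y'=\begin{cases}8T\delta&\text{with probability }1/(8T),\\0&\text{otherwise.}\end{cases}$$
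Both have mean $\delta$. Consider two instances of (5).

| Instance | $\theta$ | $X$ in dataset 1 | $X$ in dataset 2 |
|---|---|---|---|
| Homogeneous | $\delta$ | $Y$ | $Y$ |
| Heterogeneous | $0$ | $0$ | $Y-Y'$ |

In the homogeneous instance, the two oracles are identical and have level
$$1+\delta(8n)^{1-1/p}\le1+\tfrac12\sqrt{T/s}\le\sqrt{T/s}.$$
Thus $S\ge s$. In the heterogeneous instance, the first oracle is exact and has level $1$, so $S\ge n\ge s$. Both instances are ranked.

Couple the instances by using the same copies of $Y$ in dataset 2. All $T$ draws then agree unless some $Y$ in dataset 1, or some $Y'$, is nonzero. This has probability at most $1/8+1/8$. By the two-point bound (Lemma 2 in Appendix A.1), the error on one of the instances is at least
$$3\delta^2/32\ge c\min\{1,T/s^{3-2/p}\}.$$

**Part 2.** We use the change-of-measure argument of Lepski (1990) and Brown and Low (1996). If $T/s<5(64B)^2$, the logarithm in (2) is bounded in terms of $B$, and Part 1 suffices. Otherwise set
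$$n=\lceil4s\rceil\le5s,\qquad x=T/n\ge(64B)^2,\qquad \delta^2=\min\Big\{1,\frac{\log x}{2n}\Big\}.$$
The sizes are again $n$ and $T-n$. Define $Y'$ as above with this $\delta$.

Under the law $P_0$, we take $\theta=0$ and let every $X$ be a uniform sign, so all levels equal $2$. Under $P_1$, we take $\theta=\delta$. Dataset 1 then consists of signs with mean $\delta$, and each draw in dataset 2 is a uniform sign plus an independent copy of $Y'$. This instance is ranked, with levels $2$ and $2+8T\delta$, and has $S\ge n/4\ge s$.

Let $P_1'$ be $P_1$ with the terms $Y'$ removed. It is within total variation $1/8$ of $P_1$, and
$$\mathbb E_{P_0}(dP_1'/dP_0)^2=(1+\delta^2)^n\le\sqrt x .$$
Let $E=\{|\hat w|\ge\delta/2\}$. Since $T\delta^2\ge x$, the hypothesis and Markov's inequality give $P_0(E)\le4B/x$. By Cauchy–Schwarz, $P_1'(E)^2\le4B/\sqrt x\le1/16$. Hence $P_1(E)\le3/8$, and the error under $P_1$ is at least $\delta^2/8$. Finally, $\log(eT/s)\le\log(5ex)\le2\log x$, so
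$$\delta^2\ge\min\Big\{1,\frac{\log(eT/s)}{20s}\Big\}.$$
Together with Part 1, this proves the claim. ∎

In Part 1 the learner typically sees a small dataset with no visible noise, and a large one that disagrees with it. The small dataset may be exact. It may also be as noisy as the large one and simply too short to show it. The ranking is correct in both cases.

## 4 Adapting the learning rate to the observed gradients

We now show that Theorem 2 is tight for any number of datasets.

### 4.1 Algorithm description

Arrange the calls clean first, so that their levels satisfy $\gamma_1\le\dots\le\gamma_T$. The ideal weight $\gamma_t^{-2}$ is unavailable. We replace it by the inverse of the average squared norm seen so far. Weights based on squared gradient norms are familiar from adaptive methods, in particular Levy (2017) and Zhang et al. (2020).

> **Algorithm 1: SGD with checkpoints**
>
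> 1. Set $w_1=0$ and $V_1=1$.
> 2. For each call $t$, in clean-first order, set $a_t=t/V_t$, take the step (4), and set $V_{t+1}=V_t+\max\{1,\|g_t\|^2\}$.
> 3. For an integer $b\ge1$, the checkpoint $u(b)$ is $w_{t+1}$ at the first $t$ with $A_t\ge b$. If there is no such $t$, set $u(b)=0$.

The sum $A_t$ is the apparent effective sample size. The last iterate can be poor, because a sudden rise in the noise is met with weights that are too large. The checkpoints below the true effective sample size are nevertheless accurate.

**Lemma 1.** *Run Algorithm 1 on at most $T$ calls whose levels are nondecreasing and satisfy $\sum_t\gamma_t^{-2}\ge\sigma$. For each integer $1\le b\le\sigma/8$, with probability at least $1-4\sqrt{b/\sigma}$,*
$$\|u(b)-w^*\|^2\le C_1\Big(\frac{\log(\sigma/b)}b+\frac T{b^{3-2/p}}\Big),\qquad C_1=7\cdot10^4 .$$

*Proof (sketch).* Calls with $\gamma_t^2\le2T/\sigma$ carry effective size at least $\sigma/2$. The ranking keeps the weights from being too small on average, so the checkpoint is usually reached during these calls. A telescoping argument bounds $\sum a_t^2\|g_t\|^2$ by $O(b)$ plus a weighted sum of one largest squared norm from each dyadic block. That sum has expectation $O(b^{2/p}T/\sigma)$. An exponential supermartingale turns this into an error bound. Appendix A.3 gives the full proof. ∎

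If we are promised that $S\ge s\ge256$, stopping at $b=\lfloor s/256\rfloor$ already gives squared distance $O(\phi(s))$ with probability $3/4$. This rule uses neither $p$ nor $T$.

To remove the promise and obtain bounds in expectation, we add two classical tools: the majority rule of Nemirovski and Yudin (1983) and the selection rule of Lepski (1990). The method takes a parameter $s_0\in[1,T]$, the largest effective size it aims to exploit. The choice $s_0=T$ requires no knowledge of the levels. Define the decreasing function $\Psi$ on $(0,s_0]$ and the radii $r_k$ by
$$\Psi(x)=\frac{\log(es_0/x)}x+\frac T{x^{3-2/p}},\qquad r_k=\sqrt{C_1\Psi(2^k)} .$$

> **Algorithm 2: Selecting a checkpoint**
>
> 1. Deal the calls cyclically, in clean-first order, to 15 independent runs of Algorithm 1.
> 2. For $k=0,\dots,\lfloor\log_2s_0\rfloor$, consider the 15 checkpoints $u(2^k)$. Let $\bar u_k$ be the one that needs the smallest ball around it to cover 8 of them.
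> 3. Return $\bar u_k$ for the largest $k$ such that $\|\bar u_k-\bar u_j\|\le6r_j$ for all $j\le k$.

The method makes one pass over the data and stores $O(\log T)$ vectors.

### 4.2 Error Bounds

**Theorem 3.** *On every ranked instance, Algorithm 2 has error at most $C\min\{1,\Psi(\min\{S,s_0\})\}$.*

*Proof (sketch).* Put $\sigma=\min\{S,s_0\}$. The majority rule lowers the failure probability at scale $k$ to $O((2^k/\sigma)^4)$. A first failure at that scale costs $O((\sigma/2^k)^3\Psi(\sigma))$. The products form a geometric series. Appendix A.3 gives the full proof. ∎

**Corollary 1.** *Let $p\in[2,\infty]$ and $T\ge16$.*

1. *For $1\le s\le T/4$, the minimax error over ranked instances with $S\ge s$ is $\Theta(\phi(s))$.*
2. *One algorithm has worst-case error $\Theta(\psi(s))$ on these classes, simultaneously for all such $s$. No algorithm with error $O(1/T)$ when all levels equal $2$ achieves a smaller order for any $s$.*
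3. *The least $P$ for which some algorithm has error at most $P/S$ on every ranked instance is $\Theta(T^{1/(3-2/p)})$.*

*Proof.* Parts 1 and 2 follow from Theorems 2 and 3, with $s_0=s$ and $s_0=T$ respectively.

For Part 3, put $s_*=T^{1/(3-2/p)}\in[T^{1/3},T/4]$. Theorem 2 gives error at least $c$ on an instance with $S\ge s_*$, so $P\ge cs_*$. Conversely, take $s_0=T$. If $S\le s_*$, then $S$ times the error is at most $4s_*$. Otherwise it is at most $C(\log(eT)+T/s_*^{2-2/p})\le Cs_*$. ∎

## 5 Other kinds of prior knowledge

Fix the sizes, and suppose that the learner knows only that $\Gamma$ belongs to a set $\mathcal P\subseteq[2,\infty)^K$. We take $\mathcal P$ countable to avoid questions of measurability; any level can be rounded up to a power of two.

Call $\rho:\mathcal P\to(0,\infty)$ *attainable* if one algorithm achieves $\|\hat w-w^*\|^2\le\rho(\Gamma)$ with probability at least $3/4$ on every instance with levels $\Gamma\in\mathcal P$. Attainability can be checked on pairs. Define
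$$R(\Gamma,\Gamma')=\min\Big\{1,\ \min_{j}\Big(\frac{\min\{\Gamma_j,\Gamma_j'\}^2}{n_j}+\frac{\max\{\Gamma_j,\Gamma_j'\}^2}{n_j^{2-2/p}}\Big)\Big\}. \tag{6}$$

**Theorem 4.**

1. *If $\rho$ is attainable, then $\max\{\rho(\Gamma),\rho(\Gamma')\}\ge cK^{-2}R(\Gamma,\Gamma')$ for all $\Gamma,\Gamma'\in\mathcal P$.*
2. *If $\max\{\rho(\Gamma),\rho(\Gamma')\}\ge R(\Gamma,\Gamma')$ for all $\Gamma,\Gamma'\in\mathcal P$, then $CK^4\rho$ is attainable.*

*Proof (sketch).* The two terms in (6) are the two ways in which a dataset can conceal a shift of $w^*$: visible noise at the smaller level, or a rare event at the larger one. For the converse, each dataset supplies an estimate and a measure of its visible noise. Among the level vectors consistent with these, we trust one with nearly the smallest $\rho$. Appendix A.4 gives the full proof. ∎

**Is one unknown level harmful?** Suppose that any two vectors in $\mathcal P$ are comparable coordinatewise. This holds if all levels but one are known, or if all their ratios are known. Then $\rho(\Gamma)=2\min_j\Gamma_j^2/n_j\le2K/S$ satisfies the condition in Part 2. For fixed $K$, the rate $1/S$ is therefore attainable at constant confidence.

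**What does approximate knowledge cost?** Take $n_1=n_2=n$ and $\mathcal P=\{(2,\kappa),(\kappa,2)\}$, with $\kappa\ge2$. The best uniform guarantee has order
$$\min\{1,\ 1/n+\kappa^2/n^{2-2/p}\}.$$
For $p=2$, no algorithm beats, by more than a constant factor, treating both datasets as having level $\kappa$. For every $p$, taking $\kappa\ge n$ forces constant error although $S\ge T/8$. Without a ranking, the price is thus of order $T$.

## 6 Conclusion

In the heterogeneous noise model, estimating the levels during learning cannot replace knowing them. Given only a ranking, the optimal error rises from $1/S$ to $T/S^2$. Higher moments reduce the loss, but it remains polynomial even for bounded gradients. Clean-first SGD with data-driven weights and checkpoints attains the optimal rate in all these cases.

The lower bounds use the freedom that a moment condition leaves in the noise distribution. They do not apply to a specified privacy mechanism whose law is known up to scale. We have not optimized the constants, and the correct dependence on $K$ in Theorem 4 remains open.

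## A Appendix

### A.1 Elementary tools

Write $\mathbb E_t$ for expectation conditional on the history before call $t$.

**Lemma 2 (Le Cam's two-point bound).** *Suppose that two instances of (5) have the same sizes and minimizers $\delta$ apart, and that the joint laws of their $T$ draws are within total variation $1/4$. Then any algorithm has $\Pr(|\hat w-w^*|\ge\delta/2)\ge3/8$ on one of them.*

*Proof.* The draws do not depend on the queries, so $\hat w$ is a randomized function of them. The two success events are disjoint, so their probabilities sum to at most $1+1/4$. ∎

We also use the following calculation. On $\{-h,h\}$, the law with mean $\delta$ has $\chi^2$-divergence $\delta^2/h^2$ from the uniform law. Its Kullback–Leibler divergence is no larger. For independent draws with amplitudes $h_t$, Pinsker's inequality gives
$$\mathrm{TV}\le\Big(\tfrac12\sum_t\delta^2/h_t^2\Big)^{1/2}. \tag{7}$$

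**Lemma 3.** *For weighted SGD and any bounded stopping time $\tau$,*
$$\mathbb E\big[A_\tau^2\|w_{\tau+1}-w^*\|^2\big]\le\mathbb E\sum_{t\le\tau}a_t^2\|g_t\|^2 .$$

*Proof.* Projection does not increase the distance to $w^*$. Using (3) and $A_t^2-2a_tA_t\le A_{t-1}^2$,
$$\mathbb E_t\big[A_t^2\|w_{t+1}-w^*\|^2\big]\le A_{t-1}^2\|w_t-w^*\|^2+a_t^2\,\mathbb E_t\|g_t\|^2 .$$
Multiply by the indicator of $\{t\le\tau\}$, which is known before call $t$. Then take expectations and sum, using $A_0=0$. ∎

**Lemma 4.** *If $U_1>0$ and $U_{t+1}=U_t+\Delta_t$ with $0\le\Delta_t\le M$, then $\sum_t\Delta_t/U_t^2\le1/U_1+M/U_1^2$.*

*Proof.* Sum the inequality
$$\frac{\Delta_t}{U_t^2}=\frac{\Delta_t}{U_tU_{t+1}}+\Delta_t\Big(\frac1{U_t^2}-\frac1{U_tU_{t+1}}\Big)\le\Big(\frac1{U_t}-\frac1{U_{t+1}}\Big)+M\Big(\frac1{U_t^2}-\frac1{U_{t+1}^2}\Big).\qquad∎$$

Finally, $q$ calls with levels at most $\gamma$ satisfy
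$$\mathbb E\max_t\|g_t\|^2\le\gamma^2q^{2/p}. \tag{8}$$
For finite $p$, bound the maximum by $(\sum_t\|g_t\|^p)^{2/p}$ and apply Jensen's inequality. For $p=\infty$ the claim is immediate.

### A.2 Details from Section 2

*Proof of Theorem 1.* The given weights have $A_T=S$ and $\mathbb E\sum_ta_t^2\|g_t\|^2\le S$. Lemma 3 gives the upper bound.

For the lower bound, use (5) with $X\in\{\pm\Gamma_j/2\}$ in dataset $j$. The level $\Gamma_j$ is valid because $1+\Gamma_j/2\le\Gamma_j$. Compare $\theta=0$ with $\theta=\delta$, where $\delta^2=\min\{1,1/(32S)\}$. By (7), the total variation is at most $\sqrt{2\delta^2S}\le1/4$. Now apply Lemma 2. ∎

### A.3 Proofs from Section 4

#### A.3.1 Proof of Lemma 1

Put $\Delta_t=\max\{1,\|g_t\|^2\}$. Since $V_t\ge t$, we have $a_t\le1$. Define
$$\bar\gamma=\sqrt{2T/\sigma}\ge1,\qquad J=\bar\gamma(2b)^{1/p},\qquad\beta=\sqrt{b/\sigma},\qquad\ell=\log(1/\beta).$$
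The assumption $b\le\sigma/8$ gives $1\le\ell\le1/\beta$.

The calls with $\gamma_t\le\bar\gamma$ form a prefix $1,\dots,N$. Let $\tau$ be the first $t\le N$ with $A_t\ge b$, or $N$ if there is none. Then $A_\tau\le b+1\le2b$.

**Step 1: the checkpoint is reached within the prefix.** The calls after $N$ contribute at most $T/\bar\gamma^2=\sigma/2$ to the effective size. Hence $Q=\sum_{t\le N}\gamma_t^{-2}\ge\sigma/2$.

The ranking gives $\mathbb E\Delta_i\le1+\gamma_i^2\le2\gamma_t^2$ for $i<t$. Therefore $\mathbb E[1/a_t]=\mathbb EV_t/t\le2\gamma_t^2$. By Cauchy–Schwarz, $Q^2\le A_N\sum_{t\le N}\gamma_t^{-4}/a_t$, so $\mathbb E[1/A_N]\le2/Q\le4/\sigma$. Markov's inequality yields
$$\Pr(A_N<b)\le4\beta^2. \tag{9}$$
Outside this event, $u(b)=w_{\tau+1}$ and $A_\tau\ge b$.

**Step 2: the weighted squared norms are small.** Let $\Sigma=\sum_{t\le\tau}a_t^2\Delta_t$. Divide the indices into an initial block $[1,b)$ and blocks $[n,2n)$, where $n=2^ib$ and $i\ge0$. Let $M_*$ and $M_i$ be the maxima of $\Delta_t$ over the indices $t\le N$ in these blocks. An empty maximum is zero.

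In the initial block, $a_t\le\min\{1,b/V_t\}\le2b/(b+V_t)$. Lemma 4 with $U_t=b+V_t$ bounds its contribution to $\Sigma$ by $4b+4M_*$.

In a block $[n,2n)$ with $n\le\tau$, we have $a_t\le2n/V_t$. Lemma 4 bounds its contribution by
$$4n^2\big(1/V_n+M_i/V_n^2\big)=4na_n+4a_n^2M_i .$$
Because $V_t$ is increasing, $\sum_{n/2<t\le n}a_t\ge n^2/(4V_n)=na_n/4$. The intervals $(n/2,n]$ are disjoint, so the quantities $na_n$ sum to at most $4A_\tau\le8b$ over these blocks. In particular, $a_n\le8\cdot2^{-i}$. It follows that
$$\Sigma\le36b+\Xi,\qquad\Xi=4M_*+256\sum_{i\ge0}4^{-i}M_i .$$
By (8) and $2/p\le1$, we have $\mathbb EM_*\le2J^2$ and $\mathbb EM_i\le2^{i+1}J^2$. Thus $\mathbb E\Xi\le1032J^2$. With probability at least $1-\beta$,
$$\Sigma\le\Sigma_0:=36b+1032J^2/\beta. \tag{10}$$

**Step 3: reduction to a scalar martingale.** Set $H=\sqrt{\ell\Sigma_0}$. Since $1/\beta\ge\ell$, we have $H\ge2\ell J$. Define
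$$\Phi(y)=\sqrt{H^2+\|y\|^2},\qquad y_t=A_t(w_t-w^*),\qquad\xi_t=-a_t\langle g_t,y_t\rangle/\Phi(y_t).$$
Note that $|\xi_t|\le a_t\|g_t\|$. Projection and concavity of the square root give
$$\Phi\big(A_t(w_{t+1}-w^*)\big)\le\Phi(y_t-a_tg_t)\le\Phi(y_t)+\xi_t+\frac{a_t^2\|g_t\|^2}{2H}.$$
By (3) and convexity of $\Phi$,
$$\mathbb E_t\xi_t\le\big\langle\nabla\Phi(y_t),\,-a_t(w_t-w^*)\big\rangle\le\Phi\big(A_{t-1}(w_t-w^*)\big)-\Phi(y_t).$$
Combine the last two displays and sum over $t\le\tau$. As $\Phi(0)=H$, we obtain
$$A_\tau\|w_{\tau+1}-w^*\|\le H+\frac\Sigma{2H}+\sum_{t\le\tau}(\xi_t-\mathbb E_t\xi_t). \tag{11}$$

**Step 4: concentration.** As in the second-order bounds of Cesa-Bianchi et al. (2007), we use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. For $x<-1/2$ we have $e^{x-x^2}\le1$. Hence, for all real $x$,
$$e^{x-x^2}\le1+x+|x|\,\mathbf 1\{|x|>1/2\}.$$
Let $\nu=\ell/H$, so that $2\nu J\le1$. Put $\epsilon_t=\mathbb E_t\big[|\xi_t|\mathbf 1\{|\xi_t|>1/(2\nu)\}\big]$. Then
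$$\mathbb E_t\exp\big(\nu(\xi_t-\mathbb E_t\xi_t)-\nu^2\xi_t^2-\nu\epsilon_t\big)\le1 .$$
The product of these exponentials over $t\le\tau$ has expectation at most $1$. By Markov's inequality, with probability at least $1-e^{-\ell}=1-\beta$,
$$\sum_{t\le\tau}(\xi_t-\mathbb E_t\xi_t)\le\frac\ell\nu+\nu\Sigma+\sum_{t\le\tau}\epsilon_t. \tag{12}$$
For finite $p$, the bound $\sum_{t\le\tau}a_t^p\le A_\tau\le2b$ gives
$$\sum_{t\le\tau}\epsilon_t\le(2\nu)^{p-1}\bar\gamma^p\cdot2b=(2\nu J)^{p-1}J\le J\le H/2 .$$
For $p=\infty$ the sum is zero, because $|\xi_t|\le J\le1/(2\nu)$.

**Step 5: conclusion.** With probability at least $1-4\beta^2-2\beta\ge1-4\beta$, we have $A_N\ge b$ and both (10) and (12) hold. Then $\Sigma\le H^2/\ell$, and (11) gives
$$b\,\|u(b)-w^*\|\le H+\tfrac H2+H+H+\tfrac H2=4H .$$
Since $\ell/\beta\le\sigma/b$ and $J^2\le4Tb^{2/p}/\sigma$,
$$\|u(b)-w^*\|^2\le\frac{16\ell\Sigma_0}{b^2}\le\frac{288\log(\sigma/b)}b+\frac{66048\,T}{b^{3-2/p}} .\qquad∎$$

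#### A.3.2 Proof of Theorem 3

The output lies in $\mathcal W$, so its error is at most $4$. Put $\sigma=\min\{S,s_0\}$. If $\sigma<240$, then $\Psi(\sigma)\ge1/240$ and we are done. Assume $\sigma\ge240$.

The numbers $\gamma_t^{-2}$ are nonincreasing and at most $1$. The effective sizes of the 15 runs therefore satisfy $S_1\ge\dots\ge S_{15}\ge S_1-1$. Each is at least $S/15-1\ge\sigma/30$.

Let $k_*$ be the largest $k$ with $2^k\le\sigma/240$. For $k\le k_*$, apply Lemma 1 with $\sigma/30$ in place of $\sigma$. Each run has $\|u(2^k)-w^*\|>r_k$ with probability at most $4\sqrt{30\cdot2^k/\sigma}$.

Suppose that 8 of the checkpoints lie within $r_k$ of $w^*$. Then the ball selected in line 2 has radius at most $2r_k$, and it contains one of those 8. Hence $\|\bar u_k-w^*\|\le3r_k$. Call $k$ *bad* if this inequality fails. By independence of the runs,
$$\Pr(k\text{ is bad})\le2^{15}\Big(4\sqrt{30\cdot2^k/\sigma}\Big)^8\le C(2^k/\sigma)^4 .$$

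If none of $0,\dots,k$ is bad, then $k$ passes the test in line 3, because the radii decrease. The selected index is then at least $k$. The output is therefore within $6r_k$ of $\bar u_k$ and within $9r_k$ of $w^*$. The last conclusion also holds for $k=-1$, with $r_{-1}=\sqrt{C_1\Psi(1/2)}\ge2$. Splitting according to the first bad index,
$$\mathbb E\|\hat w-w^*\|^2\le81r_{k_*}^2+81\sum_{k=0}^{k_*}\Pr(k\text{ is bad})\,r_{k-1}^2 .$$
For $0<x\le\sigma$ we have $\log(es_0/x)\le(\sigma/x)\log(es_0/\sigma)$, and so $\Psi(x)\le(\sigma/x)^3\Psi(\sigma)$. Since $2^{k_*}>\sigma/480$, the error is at most
$$C\Psi(\sigma)\Big(1+\sum_{k=0}^{k_*}2^k/\sigma\Big)\le C\Psi(\sigma).\qquad∎$$

### A.4 Proofs from Section 5

#### A.4.1 Proof of Theorem 4, Part 1

Write $R=R(\Gamma,\Gamma')$ and $\delta=\sqrt R/(24K)$. We build two instances of (5), one with $\theta=0$ and levels $\Gamma$, and one with $\theta=\delta$ and levels $\Gamma'$. Let $\underline\Gamma_j$ and $\overline\Gamma_j$ be the smaller and larger of $\Gamma_j$ and $\Gamma_j'$. For each $j$, at least one of the two terms in (6) is at least $R/2$.

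*Case 1: $\underline\Gamma_j^2/n_j\ge R/2$.* In both instances, let $X\in\{\pm\underline\Gamma_j/2\}$ have the required mean. The level $\underline\Gamma_j$ is valid. By (7), the two laws of dataset $j$ are within total variation $2\delta/\sqrt R\le1/(4K)$.

*Case 2: $\overline\Gamma_j^2/n_j^{2-2/p}\ge R/2$.* In the instance with the smaller level, breaking ties arbitrarily, let $X$ be constant and equal to that instance's $\theta$. The level $2$ is then valid. In the other instance, start from the same constant and add $\pm\delta/\pi$ with probability $\pi=1/(4Kn_j)$, choosing the sign that gives the required mean. Then
$$\|X\|_p\le\delta+\delta\pi^{-(1-1/p)}\le8K\delta\,n_j^{1-1/p}\le\tfrac{\sqrt2}3\overline\Gamma_j\le\overline\Gamma_j-1,$$
so the level $\overline\Gamma_j$ is valid. The two laws of dataset $j$ are within total variation $n_j\pi=1/(4K)$.

Summing over the datasets, the total variation is at most $1/4$. By Lemma 2, on one instance the squared distance is at least $\delta^2/4$ with probability greater than $1/4$. Therefore $\max\{\rho(\Gamma),\rho(\Gamma')\}\ge R/(2304K^2)$. ∎

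#### A.4.2 Proof of Theorem 4, Part 2

**Lemma 5.** *Let $m\ge4$ be an integer and $L=2m^4$. From $n$ calls to an oracle of unknown level $\gamma$, one can compute $u\in\mathcal W$ and $v\ge0$ such that, with probability at least $1-3/m$,*
$$v\le L\gamma^2/n\qquad\text{and}\qquad\|u-w^*\|^2\le v+L\gamma^2/n^{2-2/p}.$$

*Proof.* If $n<m$, take $u=0$ and $v=1$. Otherwise put $q=\lfloor n/m\rfloor\ge n/(2m)$, and make $m$ independent runs of (4), each with $q$ steps and unit weights. Let $Z_i$ be the sum of the squared gradient norms in run $i$, and let $z=\max_{i\ge2}Z_i$. Return the last iterate $u$ of run 1 and $v=mz/q^2$.

By symmetry, $\Pr(Z_1>z)\le1/m$. By Markov's inequality, $\Pr(z>m^2q\gamma^2)\le1/m$. Outside the second event, $v\le m^3\gamma^2/q\le L\gamma^2/n$.

Condition on $z$. Let $\tau$ be the first time that the running sum of squared norms in run 1 exceeds $z$, or $q$ if it never does. Lemma 3 and (8) give
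$$\mathbb E\big[\tau^2\|w_{\tau+1}-w^*\|^2\mid z\big]\le z+\gamma^2q^{2/p}.$$
The quantity inside the expectation exceeds $m$ times this bound with probability at most $1/m$. If it does not, and $Z_1\le z$, then $\tau=q$ and
$$\|u-w^*\|^2\le v+m\gamma^2/q^{2-2/p}\le v+4m^3\gamma^2/n^{2-2/p}.$$
Since $4m^3\le L$, a union bound over the three events completes the proof. ∎

Apply Lemma 5 to each dataset with $m=12K$, obtaining pairs $(u_j,v_j)$. Say that $w\in\mathcal W$ *fits* $\Gamma\in\mathcal P$ if, for every $j$,
$$v_j\le L\Gamma_j^2/n_j\qquad\text{and}\qquad\|u_j-w\|^2\le v_j+L\Gamma_j^2/n_j^{2-2/p}.$$
Among the vectors that some point fits, choose $\hat\Gamma$ with $\rho(\hat\Gamma)$ at most twice the infimum. This is possible because $\rho(\Gamma)\ge R(\Gamma,\Gamma)\ge1/T$. Output the least-norm point $\hat w$ that fits $\hat\Gamma$. If no point fits any vector, output $0$.

With probability at least $3/4$, the point $w^*$ fits the true $\Gamma$. On this event, $\rho(\hat\Gamma)\le2\rho(\Gamma)$. For every $j$ we also have $v_j\le L\min\{\Gamma_j,\hat\Gamma_j\}^2/n_j$. The triangle inequality through $u_j$ therefore gives
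$$\|\hat w-w^*\|^2\le4L\Big(\frac{\min\{\Gamma_j,\hat\Gamma_j\}^2}{n_j}+\frac{\max\{\Gamma_j,\hat\Gamma_j\}^2}{n_j^{2-2/p}}\Big).$$
The left side is also at most $4$. Consequently,
$$\|\hat w-w^*\|^2\le4L\,R(\Gamma,\hat\Gamma)\le8L\,\rho(\Gamma)\le CK^4\rho(\Gamma).\qquad∎$$

## References

- A. Agarwal, P. Bartlett, P. Ravikumar and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of convex optimization. *NIPS*, 2009.
- A. Attia and T. Koren. How free is parameter-free stochastic optimization? *ICML*, 2024.
- R. Bahadur and L. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 1956.
- L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 1996.
- Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024. arXiv:2402.10898.
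- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.
- S. Compton and G. Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. *STOC*, 2024. arXiv:2312.02417.
- L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.
- K. Crammer, M. Kearns and J. Wortman. Learning from data of variable quality. *NIPS*, 2005.
- Y. Han, A. Shetty and J. Shkrob. An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499, 2026.
- S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *Ann. Statist.*, 2022. arXiv:2006.15785.
- S. Hanneke and M. Xu. When more data doesn't help: limits of adaptation in multitask learning. arXiv:2601.20774, 2026.
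- A. Khaled and C. Jin. Tuning-free stochastic optimization. *ICML*, 2024.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.
- K. Levy. Online to offline conversions, universality and adaptive minibatch sizes. *NIPS*, 2017.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Pensia, V. Jog and P.-L. Loh. Estimating location parameters in entangled single-sample distributions. arXiv:1907.03087, 2019.
- A. Rakhlin, O. Shamir and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.
- S. Song, K. Chaudhuri and A. Sarwate. Learning from data with heterogeneous noise using SGD. arXiv:1412.5617, 2014.
- J. Zhang, H. Lin, S. Das, S. Sra and A. Jadbabaie. Stochastic optimization with non-stationary noise. arXiv:2006.04429, 2020.
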